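# A Short Proof and a Correction of the Error Bound for Correlation Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Correlation tensor decomposition estimates the pixel-wise correlations of $M$ independent $L\times L$ images by a semi-symmetric tensor of rank $R$. For sub-Gaussian images following this model, the main theorem of Deng, Tang, and Qu gives the convergence rate $\omega^{3/4}\{R^3/(ML^3)\}^{1/2}$, where $\omega$ is the largest eigenvalue of the correlation matrix. We give a short proof of this rate whose only concentration tool is the scalar Bernstein inequality. At a fixed confidence level, the rate holds up to a constant when $M$ exceeds a constant, $M\ge L\omega^{-1/2}$, and the penalty term at the true tensor is at most the squared rate. Gaussian examples show that the inequality is false as originally printed. A constant factor, an adjustment of the confidence term, a relation between $M$ and $L$, and control of the penalty are all needed.

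**KEYWORDS:** Bernstein inequality; Convergence rate; Decoupling; Spatial correlation; Tensor decomposition

## 1. Introduction

In many imaging studies, the dependence among pixels carries information that their intensities do not. Estimating this dependence is difficult, since an $L\times L$ image has about $L^4$ pixel pairs and only a limited number $M$ of replicates is available.

Our starting point is the correlation tensor decomposition of Deng, Tang, and Qu (2023), which fits a rank-$R$ tensor to the off-diagonal sample correlations by penalized least squares. Their main result, Theorem 1, concerns sub-Gaussian images and a tuning parameter $\lambda=o(R^3M^{-1}L^{-3})$. It asserts that for every $0<u<1$ and sufficiently large $M$ and $L$, the root mean squared error satisfies

$$
d(\hat{\mathcal C},\mathcal C_0)\le \varepsilon\sqrt{\log(1/u)},\qquad \varepsilon=\omega^{3/4}\sqrt{\frac{R^3}{ML^3}},\tag{1}
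$$

with probability at least $1-u$. Here $\omega$ is the largest eigenvalue of the true correlation matrix.

Several related results come close to (1). Wang and Li (2020) obtained the same powers of $R$ and $L$ for binary tensors, but their entries are independent. Tsiligkaridis and Hero (2013) and Puchkin and Rakhuba (2024) studied covariance matrices that are sums of Kronecker products. However, their estimators use the rank of a matrix unfolding, and not the tensor rank. Zhang, Cai, and Wu (2022) treated low-rank matrices with an unreliable diagonal, but under an incoherence condition that is absent here.

The only earlier argument for (1) that we know of is the original one. According to the article, it controls the dependence through the generalized Hanson–Wright inequality of Chen and Yang (2021). Its details are in an online supplement that we have not consulted, so our comparison is with the method as the article describes it.

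In this article, we show that no concentration inequality for quadratic forms is needed. Our proof rests on two observations. First, the off-diagonal indicator is a signed average of rank-one masks, so deleting the diagonal costs only a constant. Second, the image has variance at most one in all directions orthogonal to a subspace of dimension at most $R$. For fixed $R$ and large $M$, the Frobenius error therefore has two parts, of orders at most $\omega/\sqrt M$ and $\sqrt{\omega L/M}$. Both are bounded by $\omega^{3/4}\sqrt{L/M}$, because $1\le\omega\le L^2$.

Inequality (1) is false as printed, and we prove it with four modifications. We include a constant depending on the sub-Gaussian parameter, and we replace $\log(1/u)$ by $\log(e/u)$. We specify "sufficiently large" as $M\ge\max\{\log(e/u),L\omega^{-1/2}\}$, and we require the penalty term at the truth to be at most $\varepsilon^2$. Counterexamples show that none of the four can simply be omitted. We also recover (1) exactly as printed when $M\to\infty$, $1\ll\omega\ll L^2$, $M\gg L\omega^{-1/2}$, and the penalty term at the truth is $o(\varepsilon^2)$.

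Section 2 fixes the notation, and Section 3 describes the estimator and two lemmas. Section 4 states the error bound and the counterexamples, and Section 5 concludes. The proofs follow in the supplementary materials, where Sections S.1 and S.2 contain the entire proof of the error bound.

## 2. Notation and Background

Let $X^{(1)},\ldots,X^{(M)}$ be independent copies of a random matrix $X\in\mathbb R^{L\times L}$, $L\ge2$. As in Deng, Tang, and Qu (2023), the pixels are normalized to have mean zero and variance one. Write $x=\mathrm{vec}(X)$ and $x_m=\mathrm{vec}(X^{(m)})$, with coordinates indexed by pixels $(p,q)$. For $a,b\in\mathbb R^L$, let $a\otimes b$ be the vector with coordinates $a_pb_q$.

We identify a tensor $\mathcal T\in\mathbb R^{L\times L\times L\times L}$ with the $L^2\times L^2$ matrix having $\mathcal T_{pqst}$ in row $(p,q)$ and column $(s,t)$. The outer product $y_1\circ y_2\circ y_3\circ y_4$ then becomes $(y_1\otimes y_2)(y_3\otimes y_4)^T$. A tensor has *rank at most* $k$ if it is a sum of $k$ such outer products. The true and sample correlation tensors are

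$$
\mathcal C_0=\Sigma_0=\mathbb E(xx^T),\qquad \bar{\mathcal C}=\frac1M\sum_{m=1}^M x_mx_m^T .
$$

Since $\Sigma_0$ has unit diagonal, its largest eigenvalue satisfies $1\le\omega\le L^2$.

The *diagonal* consists of the entries with $(p,q)=(s,t)$. Setting these to zero gives $\mathcal T^{\rm off}$, and there are $N=L^4-L^2\ge L^4/2$ other entries. We use $\odot$ for the entry-wise product, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the Euclidean and matrix operator norms. The tensor spectral norm is

$$
\|\mathcal T\|_\sigma=\max_{\|y_1\|_2=\cdots=\|y_4\|_2=1}|\langle\mathcal T,y_1\circ y_2\circ y_3\circ y_4\rangle|.
$$

The letters $K$ and $c$ denote positive absolute constants that may change from line to line. For $0<u<1$, put

$$
h=\log(e/u),\qquad \phi(D)=\sqrt{\frac{D+h}{M}}+\frac{D+h}{M}.
$$

Let $\|\xi\|_{\psi_1}=\inf\{\kappa>0:\mathbb Ee^{|\xi|/\kappa}\le2\}$ be the sub-exponential norm. We use three textbook facts from Vershynin (2018).

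**(B1)** If $\mathbb Ee^{\nu\xi_i}\le e^{\nu^2\sigma_i^2/2}$ for all real $\nu$ and $i=1,2$, then $\|\xi_1\xi_2\|_{\psi_1}\le K\sigma_1\sigma_2$. Independence is not required (Proposition 2.5.2 and Lemma 2.7.7).

**(B2)** If $\xi_1,\ldots,\xi_M$ are independent with $\|\xi_m\|_{\psi_1}\le\kappa$, then for every $\nu>0$,

$$
\Pr\left\{\Big|\frac1M\sum_m(\xi_m-\mathbb E\xi_m)\Big|>K\kappa\Big(\sqrt{\frac\nu M}+\frac\nu M\Big)\right\}\le2e^{-\nu}.
$$

This is Bernstein's inequality (Corollary 2.8.3, after centering).

**(B3)** The unit sphere of $\mathbb R^D$ has a $1/8$-net with at most $17^D$ points (Corollary 4.2.13).

## 3. Methodology

### 3.1. Correlation Tensor Estimation

Let $\Omega$ be the set of tensors that agree off the diagonal with

$$
\sum_{r=1}^R a^{(r)}\circ b^{(r)}\circ a^{(r)}\circ b^{(r)}
$$

for some $a^{(r)},b^{(r)}\in\mathbb R^L$. Given a nonnegative penalty $J$ and $\lambda\ge0$, define

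$$
d(\mathcal C,\mathcal C')=N^{-1/2}\|(\mathcal C-\mathcal C')^{\rm off}\|_F,\qquad \mathrm{Loss}(\mathcal C)=d(\mathcal C,\bar{\mathcal C})^2+\lambda J(\mathcal C).
$$

Throughout, $\hat{\mathcal C}$ is any element of $\Omega$ with $\mathrm{Loss}(\hat{\mathcal C})\le\mathrm{Loss}(\mathcal C_0)$. This covers a minimizer over any subset of $\Omega$ containing $\mathcal C_0$, with or without bounds on the factors. The model assumptions are those of Deng, Tang, and Qu (2023).

**(C1)** $\mathcal C_0\in\Omega$.

**(C2)** For some $\tau\ge1$ and all $y\in\mathbb R^{L^2}$, we have $\mathbb E\exp(y^Tx)\le\exp(\tau^2y^T\Sigma_0y/2)$.

For invertible $\Sigma_0$, condition (C2) says exactly that $\Sigma_0^{-1/2}x$ is standard sub-Gaussian. It also implies their fourth-moment condition.

### 3.2. Removal of the Diagonal

The estimation error is the off-diagonal part of a tensor of rank at most $2R$. The following example shows why the usual low-rank inequalities do not apply to it directly.

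*An example.* The all-ones tensor has rank one, but its off-diagonal part has matrix rank $L^2$. Restoring the diagonal is not harmless either. A tensor with a single nonzero entry, placed on the diagonal, has rank one, arbitrary norm, and zero off-diagonal part.

**Lemma 1.** *If $\mathcal H$ has rank at most $k$, then every tensor $\mathcal F$ satisfies*

$$
|\langle\mathcal F,\mathcal H^{\rm off}\rangle|\le24\,k^{3/2}\,\|\mathcal F\|_\sigma\,\|\mathcal H^{\rm off}\|_F .
$$

Without the deletion of the diagonal, this is the norm comparison behind the bound of Wang and Li (2020), whose overall strategy we follow. The random masks in our proof are a two-index version of the selector decoupling of Bourgain and Tzafriri (1987); see also Vershynin (2018, sec. 6.1). Related reductions to blocks were used by Frieze and Kannan (2008) and Brubaker and Vempala (2009) for random tensors, and by Musco, Musco, and Woodruff (2019) for masked low-rank approximation.

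### 3.3. Control of the Sampling Error

We separate the part of $\bar{\mathcal C}-\mathcal C_0$ that lies in the span of the true factors from the remainder, as is customary for spiked covariance models (Paul 2007). Both parts are bounded by the next lemma, which combines (B2) with the covering argument of Tomioka and Suzuki (2014).

**Lemma 2.** *Let $W_1,\ldots,W_M$ be independent random $j$-linear forms, $j\le4$, on a Euclidean space of dimension at most $D$. Suppose that $\|W_m(y_1,\ldots,y_j)\|_{\psi_1}\le\kappa$ for all unit vectors $y_1,\ldots,y_j$, and let $W=M^{-1}\sum_m(W_m-\mathbb EW_m)$. Then, with probability at least $1-u/2$,*

$$
\max_{\|y_1\|_2=\cdots=\|y_j\|_2=1}|W(y_1,\ldots,y_j)|\le K\kappa\,\phi(D).
$$

## 4. Theoretical Result

### 4.1. Error Bound for Correlation Tensor Estimation

Recall that $\varepsilon=\omega^{3/4}\{R^3/(ML^3)\}^{1/2}$ is the rate in (1).

**Theorem 1.** *Assume (C1) and (C2). Let $0<u<1$ and $M\ge\log(e/u)$. With probability at least $1-u$,*

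$$
d(\hat{\mathcal C},\mathcal C_0)\le K\tau^2\gamma\,\varepsilon\sqrt{\log(e/u)}+\sqrt{\lambda J(\mathcal C_0)},\tag{2}
$$

*where*

$$
\gamma=\Big(\frac{\omega}{L^2}\Big)^{1/4}+\Big(\frac1\omega\Big)^{1/4}+\Big(\frac{L}{M\omega^{1/2}}\Big)^{1/2}.
$$

Theorem 1 places no restriction on $R$. It does not require the factors to be bounded, incoherent or identifiable. The first two terms of $\gamma$ never exceed one, and neither does the third when $M\ge L\omega^{-1/2}$. This gives Case I below, and letting $\gamma\to0$ gives Case II.

**Corollary 1.** *Under the conditions of Theorem 1, the following statements hold.*

*(Case I) If $M\ge L\omega^{-1/2}$ and $\lambda J(\mathcal C_0)\le\varepsilon^2$, then with probability at least $1-u$,*

$$
d(\hat{\mathcal C},\mathcal C_0)\le K\tau^2\,\omega^{3/4}\sqrt{\frac{R^3}{ML^3}\log\frac eu}.\tag{3}
$$

*(Case II) Fix $u$ and $\tau$. Consider a sequence of models with $M\to\infty$, $\omega\to\infty$, $\omega/L^2\to0$, $L/(M\omega^{1/2})\to0$ and $\lambda J(\mathcal C_0)=o(\varepsilon^2)$. Then, eventually, (1) holds as printed with probability at least $1-u$.*

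Case I is the corrected form of Theorem 1 of Deng, Tang, and Qu (2023). For $u\le1/2$, we have $\log(e/u)\le3\log(1/u)$, so (3) and (1) differ only by a factor $K\tau^2$. Their condition $\lambda=o(R^3M^{-1}L^{-3})$ implies $\lambda J(\mathcal C_0)=o(\varepsilon^2)$ whenever $J(\mathcal C_0)=O(\omega^{3/2})$. In particular, for a fixed model and penalty, their hypotheses imply those of Case I for all large $M$.

A small addition to the proof weakens the relation between $M$ and $L$.

**Proposition 1.** *Case I of Corollary 1 remains true if the condition $M\ge L\omega^{-1/2}$ is replaced by $M\ge\max\{R+\log(e/u),\,L\omega^{-3/2}\}$.*

### 4.2. Necessity of the Modifications

The next result accounts for each difference between (1) and (3). It is not used in the proof of the error bound.

**Proposition 2.** *Let $R=1$, and let $\hat{\mathcal C}$ minimize the loss over factors with entries in $[-\eta,\eta]$, for a fixed $\eta\ge1$. There are Gaussian models satisfying (C1) and (C2), with $\tau=1$ and true factors in this range, that have the following properties. In (a)–(c), $\lambda=0$.*

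*(a) For $u=1/e$, every $L\ge2$ and all large $M$, inequality (1) fails with probability greater than $u$.*

*(b) As $M=L\to\infty$, we have $\Pr\{d(\hat{\mathcal C},\mathcal C_0)\ge c\varepsilon\}\to1$.*

*(c) Along any prescribed sequence $(M,L,\omega)$ with $\omega\ge1$, $M\to\infty$ and $M=o(L\omega^{-3/2})$, we have $d(\hat{\mathcal C},\mathcal C_0)/\varepsilon\to\infty$ in probability.*

*(d) With $J=\|a\|_1+\|b\|_1$, $M=L\to\infty$ and $\lambda=L^{-17/4}=o(M^{-1}L^{-3})$, we have $d(\hat{\mathcal C},\mathcal C_0)/\varepsilon\to\infty$ in probability.*

Part (a) shows that a constant factor is needed. By part (b), no constant repairs (1) for all $u$, since $\log(1/u)\to0$ as $u\to1$. Part (c) shows that $M$ and $L$ cannot grow in an arbitrary manner. Together with Proposition 1, it identifies $L\omega^{-3/2}$ as the order of the threshold for $R=1$, fixed $u$ and $M\to\infty$. Part (d) shows that the original condition on $\lambda$ alone is insufficient, even for the $L_1$ penalty.

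## 5. Discussion

We have derived the convergence rate of correlation tensor decomposition, in the corrected form (3), from one deterministic inequality and two applications of a covering bound. The argument also explains the exponent $3/4$, which bounds two different sources of error at once. Under the conditions of Case II of Corollary 1, the actual error is of smaller order than $\varepsilon$.

Our results concern estimators whose loss does not exceed that of the truth, and we have not shown that an alternating algorithm finds one. We have also not tried to improve the factor $R^{3/2}$. For independent Bernoulli or Poisson entries, Zhou and Zhu (2026) obtained a squared error linear in $R$ with a different estimator. An analogue for sample correlations would be of interest.

## Supplementary Materials

### S.1. Proofs of the Lemmas

*Proof of Lemma 1.* First let $\mathcal T$ be any sum of $k$ outer products. Choose orthonormal bases $\{e_i\}$, $\{f_j\}$ and $\{g_l\}$ for the spans of its factors in the first three modes. Then $\mathcal T=\sum_{i,j,l}e_i\circ f_j\circ g_l\circ z_{ijl}$, with at most $k^3$ terms and $\sum\|z_{ijl}\|_2^2=\|\mathcal T\|_F^2$. By the Cauchy–Schwarz inequality,

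$$
|\langle\mathcal F,\mathcal T\rangle|\le\|\mathcal F\|_\sigma\sum_{i,j,l}\|z_{ijl}\|_2\le k^{3/2}\|\mathcal F\|_\sigma\|\mathcal T\|_F.\tag{4}
$$

Now let $\alpha_1,\ldots,\alpha_L,\beta_1,\ldots,\beta_L$ be independent and uniform on $\{0,1\}$, and put

$$
\mathcal U_{pqst}=\alpha_p(1-\alpha_s),\qquad\mathcal V_{pqst}=\beta_q(1-\beta_t).
$$

The entries of $\mathbb E(4\mathcal U+4\mathcal V-16\,\mathcal U\odot\mathcal V)$ are $1_{p\ne s}+1_{q\ne t}-1_{p\ne s}1_{q\ne t}=1_{(p,q)\ne(s,t)}$. Hence

$$
\mathcal H^{\rm off}=\mathbb E\{(4\mathcal U+4\mathcal V-16\,\mathcal U\odot\mathcal V)\odot\mathcal H\}.
$$

Each of $\mathcal U$, $\mathcal V$ and $\mathcal U\odot\mathcal V$ is an outer product of $0$–$1$ vectors and vanishes on the diagonal. Its entry-wise product with $\mathcal H$ therefore has rank at most $k$ and Frobenius norm at most $\|\mathcal H^{\rm off}\|_F$. Applying (4) to the three products proves the lemma, with constant $4+4+16$. ∎

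*Proof of Lemma 2.* Let $A$ be the maximum in the lemma, and let $A'$ be the same maximum with all arguments restricted to the net in (B3). Replacing the arguments by net points one at a time gives $A\le A'+jA/8$, so $A\le2A'$. There are at most $17^{4D}\le e^{12D}$ tuples of net points. Apply (B2) to each with $\nu=12(D+h)$. Then $A'\le K\kappa\phi(D)$ outside an event of probability at most $2e^{-12h}\le u/2$. ∎

### S.2. Proof of Theorem 1

*Step 1: Splitting the sampling error.* Let $v_r=a^{(r)}\otimes b^{(r)}$ be formed from the factors of $\mathcal C_0$. Let $P$ be the orthogonal projection onto the span of $v_1,\ldots,v_R$, and let $Q=I-P$. Write

$$
\bar{\mathcal C}-\mathcal C_0=\mathcal G+\mathcal F,\qquad\mathcal G=P(\bar{\mathcal C}-\mathcal C_0)P.
$$

By (C1), the matrix $\Sigma_0-\sum_rv_rv_r^T$ is diagonal, and its entries are at most one. Thus, for a unit vector $y$, the variable $x^TQy$ has variance at most $1$, while $x^Ty$ and $x^TPy$ have variance at most $\omega$. For unit vectors $y$ and $z$,

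$$
y^T(xx^T-Pxx^TP)z=(x^TQy)(x^Tz)+(x^TPy)(x^TQz).\tag{5}
$$

By (C2) and (B1), this has $\psi_1$-norm at most $K\tau^2\omega^{1/2}$. Likewise, $(x^Ty)(x^Tz)$ has $\psi_1$-norm at most $K\tau^2\omega$.

Apply Lemma 2 to $\mathcal G$ as a bilinear form on the range of $P$. Apply it also to $\mathcal F$ as a four-linear form on $\mathbb R^L$, taking $y=y_1\otimes y_2$ and $z=y_3\otimes y_4$ in (5). With probability at least $1-u$,

$$
\|\mathcal G\|_2\le K\tau^2\omega\,\phi(R),\qquad\|\mathcal F\|_\sigma\le K\tau^2\omega^{1/2}\phi(L).\tag{6}
$$

*Step 2: Comparing the losses.* Let $\Delta=(\hat{\mathcal C}-\mathcal C_0)^{\rm off}$. Expanding $\mathrm{Loss}(\hat{\mathcal C})\le\mathrm{Loss}(\mathcal C_0)$ and using $J\ge0$ gives

$$
\|\Delta\|_F^2\le2\langle\mathcal G+\mathcal F,\Delta\rangle+N\lambda J(\mathcal C_0).
$$

The matrix $\mathcal G$ has matrix rank at most $R$, so $\|\mathcal G\|_F\le R^{1/2}\|\mathcal G\|_2$. Together with Lemma 1 for $k=2R$, this yields

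$$
\langle\mathcal G+\mathcal F,\Delta\rangle\le\{R^{1/2}\|\mathcal G\|_2+24(2R)^{3/2}\|\mathcal F\|_\sigma\}\,\|\Delta\|_F.
$$

Solving the quadratic inequality for $\|\Delta\|_F$ and dividing by $\sqrt N$, we obtain

$$
d(\hat{\mathcal C},\mathcal C_0)\le\frac K{L^2}\big(R^{1/2}\|\mathcal G\|_2+R^{3/2}\|\mathcal F\|_\sigma\big)+\sqrt{\lambda J(\mathcal C_0)}.\tag{7}
$$

*Step 3: Collecting the terms.* For $D\ge1$ and $1\le h\le M$, we have $\phi(D)\le3\sqrt{Dh/M}\,(1+\sqrt{D/M})$. In particular, $\phi(R)\le6R\sqrt{h/M}$. Therefore,

$$
\frac{R^{1/2}\omega\,\phi(R)}{L^2}\le6\Big(\frac\omega{L^2}\Big)^{1/4}\varepsilon\sqrt h,\qquad
\frac{R^{3/2}\omega^{1/2}\phi(L)}{L^2}\le\frac{3(1+\sqrt{L/M})}{\omega^{1/4}}\,\varepsilon\sqrt h .
$$

Substituting (6) into (7) now gives (2). ∎

### S.3. Proof of Proposition 1

Case I already covers $M>L$, so assume $R+h\le M\le L$. Then $\phi(R)\le2$ and $\phi(L)\le4L/M$. Apply Lemma 2 to $\mathcal G$ as before, and to $Q(\bar{\mathcal C}-\mathcal C_0)Q$ with $\kappa=K\tau^2$. With probability at least $1-u$, the first bound in (6) holds, and

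$$
\|P\bar{\mathcal C}P\|_2\le K\tau^2\omega,\qquad\|Q\bar{\mathcal C}Q\|_\sigma\le K\tau^2L/M.\tag{8}
$$

Since $\bar{\mathcal C}$ is positive semidefinite, the Cauchy–Schwarz inequality gives

$$
\|P\bar{\mathcal C}Q\|_\sigma=\|Q\bar{\mathcal C}P\|_\sigma\le K\tau^2\sqrt{\omega L/M}.\tag{9}
$$

Now $\mathcal F=P\bar{\mathcal C}Q+Q\bar{\mathcal C}P+Q\bar{\mathcal C}Q-(\Sigma_0-P\Sigma_0P)$. Taking expectations in (5) shows that the last term has spectral norm at most $2\omega^{1/2}$. Hence

$$
\frac{R^{3/2}\|\mathcal F\|_\sigma}{L^2}\le K\tau^2\varepsilon\left\{\omega^{-1/4}+\Big(\frac L{M\omega^{3/2}}\Big)^{1/2}\right\}\le K\tau^2\varepsilon.
$$

Inserting this into (7), with $\mathcal G$ treated as in Step 3, proves (3). ∎

### S.4. Proof of Proposition 2

*Part (a).* Let $\rho=1-10^{-5}$ and $x_m=\sqrt\rho\,\xi_m\mathbf 1+\sqrt{1-\rho}\,g_m$, where the scalars $\xi_m$ and the vectors $g_m$ are independent and standard normal. Put $S=M^{-1}\sum_m\xi_m^2$, and let $\mathcal T$ have all entries equal to $\rho S$. Each off-diagonal entry of $\bar{\mathcal C}-\mathcal T$ has mean zero and variance $(1-\rho^2)/M$. By Markov's inequality,

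$$
\Pr\{2\sqrt M\,d(\bar{\mathcal C},\mathcal T)>0.05\}\le1600(1-\rho^2)<0.032.
$$

With probability tending to one, $\rho S\le1$, so that $\mathcal T$ is feasible. In that case $d(\hat{\mathcal C},\bar{\mathcal C})\le d(\mathcal T,\bar{\mathcal C})$, and the triangle inequality gives

$$
d(\hat{\mathcal C},\mathcal C_0)\ge\rho|S-1|-2d(\bar{\mathcal C},\mathcal T).
$$

By the central limit theorem, $\Pr(\sqrt M|S-1|>1.1)\to\Pr(\sqrt2|\xi_1|>1.1)>0.43$. Hence $d(\hat{\mathcal C},\mathcal C_0)>M^{-1/2}$ with probability at least $0.39>1/e$ for all large $M$, uniformly in $L$. For $u=1/e$, the right side of (1) is at most $M^{-1/2}$, which proves (a).

*A common bound for (b)–(d).* In these parts, $M\le L$ eventually and $M\to\infty$. Taking $h=M-1$ in (8) and (9) gives $\|\bar{\mathcal C}\|_\sigma\le K(\omega+L/M)$ with probability tending to one. On this event, Lemma 1 gives

$$
\langle\bar{\mathcal C},\hat{\mathcal C}^{\rm off}\rangle\le K(\omega+L/M)\|\hat{\mathcal C}^{\rm off}\|_F.\tag{10}
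$$

The remaining inequalities between random quantities also hold with probability tending to one.

*Parts (b) and (c).* Let the first row of $X$ consist of independent standard normal variables, independent of the other rows. Let the other $n=L^2-L$ pixels be jointly Gaussian with common correlation $\rho\in[0,1)$. This model has factors $a=\sqrt\rho\,(0,1,\ldots,1)^T$ and $b=\mathbf 1$. Moreover,

$$
\omega=1+(n-1)\rho,\qquad\|\mathcal C_0^{\rm off}\|_F\le n\rho\le\omega.
$$

Take $\rho=0$ in (b), and choose $\rho$ to give the prescribed $\omega$ in (c). In both cases, $\omega\le L/M$ eventually.

Put $\zeta_q=L^{-1/2}\,\mathrm{sign}(X^{(1)}_{1q})$, $w=(1,0,\ldots,0)^T\otimes\zeta$ and $\theta=L/(2M)$. Then $\|w\|_2=1$ and

$$
\langle\bar{\mathcal C},(ww^T)^{\rm off}\rangle=\frac1M\sum_{m=1}^M\sum_{q\ne t}\zeta_q\zeta_tX^{(m)}_{1q}X^{(m)}_{1t}.
$$

For $m=1$, the inner sum is $\{2/\pi+o_p(1)\}L$ by the law of large numbers. Given $X^{(1)}$, the other inner sums are independent and centered, with variance at most $2$. Their total is thus $O_p(\sqrt M)=o_p(L)$. Since $2/\pi>1/2$, the displayed quantity is at least $\theta$.

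The tensor $\theta ww^T$ is feasible, because the entries of $\sqrt\theta\,\zeta$ have absolute value $(2M)^{-1/2}$. Comparing its loss with that of $\hat{\mathcal C}$ gives

$$
2\langle\bar{\mathcal C},\hat{\mathcal C}^{\rm off}\rangle-\|\hat{\mathcal C}^{\rm off}\|_F^2\ge2\theta^2-\theta^2=\theta^2.
$$

By (10), $\|\hat{\mathcal C}^{\rm off}\|_F\ge cL/M$. In (b), $\mathcal C_0^{\rm off}=0$, so $d(\hat{\mathcal C},\mathcal C_0)\ge cL^{-2}=c\varepsilon$. In (c), $\|\mathcal C_0^{\rm off}\|_F\le\omega=o(L/M)$, so

$$
\frac{d(\hat{\mathcal C},\mathcal C_0)}\varepsilon\ge c\Big(\frac L{M\omega^{3/2}}\Big)^{1/2}\to\infty.
$$

*Part (d).* Let all pixels be jointly Gaussian with common correlation $\rho=L^{-2}\log L$. Then $\omega\sim\log L$ and $\|\mathcal C_0^{\rm off}\|_F\sim\log L$. Comparing $\hat{\mathcal C}$ with the zero factors and using (10), we get

$$
\|\hat{\mathcal C}^{\rm off}\|_F^2+N\lambda J(\hat{\mathcal C})\le K\omega\|\hat{\mathcal C}^{\rm off}\|_F.
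$$

Hence $N\lambda J(\hat{\mathcal C})\le K\omega^2$, so that $J(\hat{\mathcal C})\le KL^{1/4}\log^2L$. It follows that

$$
|\langle\hat{\mathcal C}^{\rm off},\mathcal C_0^{\rm off}\rangle|\le\rho\,J(\hat{\mathcal C})^4\le KL^{-1}\log^9L\to0.
$$

Therefore $N\,d(\hat{\mathcal C},\mathcal C_0)^2\ge\|\mathcal C_0^{\rm off}\|_F^2-o(1)\sim\log^2L$, whereas $N\varepsilon^2\le\omega^{3/2}\sim\log^{3/2}L$. This proves (d). ∎
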